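# The Random-Oracle Capacity of Rate-One Secure Aggregation with Short Setup: Groupwise Keys Are Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Practical secure aggregation protocols exchange short seeds and stretch them into long masks with a symmetric primitive. We determine how much stretching is necessary when the primitive is a random oracle and the parties are semi-honest. Protocols may be interactive and nonlinear, may query the oracle adaptively, and may use any trusted setup of length sublinear in the input length. For every fixed linear aggregation task and every collusion pattern, we characterize the region of oracle rates at communication rate one. It equals the capacity region of the same task with independent groupwise keys.

For decentralized aggregation among $K$ users, each colluding with at most $T\le K-3$ others, the optimal average cost is $2(K-1)/(K-T-1)$ oracle symbols per user and input symbol. If the length of an oracle answer tends to infinity, this remains optimal with unlimited broadcast. For aggregation at a server with $T$ colluders, $D\ge1$ dropouts, rate-one uploads and a short recovery round, the optimum is $1+2(K-1)/(K-T-D)$ whenever $2D\le T\le K-D-2$. The main tool is an inequality that bounds the information common to several adaptive algorithms by their common queries.

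## I. Introduction

Secure aggregation lets the participants in federated learning add their model updates without disclosing them. Since the updates are long, the standard protocol of Bonawitz et al. [2] distributes only short seeds, which a pseudorandom generator expands into masks. Each of the $K$ users expands $K$ masks as long as its input, and the server expands further masks to recover from dropouts. This work has been reduced by sparse random key graphs [3], by exchanging long coded shares [4], and by generators that are homomorphic in the seed [5]. To our knowledge, it was not known how little expansion suffices with short seeds and an unstructured symmetric primitive.

The information-theoretic literature instead works with truly random keys [6], [7], [9], [10]. Its closest counterpart to a shared seed is a *groupwise key*, which is known to one group of users and independent of all other keys [7], [8]. Li et al. [1] studied decentralized secure aggregation (DSA), in which every user wants the sum and may collude with $T$ others. When all groups of size $G$ have equally long keys and $2\le G<K-T$, they found the optimal key rate $(K-T-2)/\binom{K-T-1}{G}$. Later work lets the users generate their own keys. Yi et al. [11] found the optimal key-distribution rate $K(K-1)/(K-T)$ for aggregation at a server, and attained it with pairwise keys. Sun [12] characterized interactive summation over private links, and Zhu et al. [13] treated dropouts.

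These converses count true randomness or transmitted symbols, which are the resources that seed expansion saves. They therefore do not apply to seed-based protocols. Zhao and Sun [6] named the connection with computational security as a direction for future study.

In cryptography, Gilboa and Ishai [14] and Cramer, Damgård and Ishai [15] showed how to generate linear correlations by replicating seeds; see also [16], [17]. The optimality results we know in that line assume that the protocol replicates independent seeds. The importance of oracle queries made by more than one party goes back to Impagliazzo and Rudich [18] and to Barak and Mahmoody [19], who used such queries to attack key agreement without setup.

We start from the observation that an oracle answer resembles a groupwise key, held by the parties that ask for it. In a general protocol this is only a resemblance. The groups are random, they may depend on the inputs and on other answers, and conditioning on them destroys independence. We prove that at communication rate one this freedom brings no gain for any linear task. The groupwise structure assumed in [1] is therefore without loss of optimality in the random oracle model, and its capacity region measures a computational cost.

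### A. Summary of Contributions

All results concern semi-honest parties and count oracle output. Field arithmetic is free.

- We characterize the oracle rate region of every fixed linear task at communication rate one with sublinear setup (Theorem 1). The converse holds even if the setup knows all inputs and the whole oracle.
- We find the optimal oracle rate of DSA. We also prove a finite-length bound that allows any amount of broadcast and charges for private messages. It is asymptotically tight for long oracle answers (Theorem 2).
- For rate-one aggregation with dropouts and a short recovery round, we find the users' optimal oracle rate when $2\le 2D\le T\le K-D-2$. We also show that the server must expand $T+1$ input lengths even when nobody drops out (Theorem 3).

*Paper Organization.* Section II gives the model and Section III the results. Sections IV and V prove achievability and the converses. Section VI concludes.

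*Notation.* We write $[K]=\{1,\dots,K\}$ and $(a)_j=a(a-1)\cdots(a-j+1)$. In $\mathbb F_q^K$, the unit vectors are $e_k$, the indicator of a set $\mathcal U$ is $\mathbf 1_{\mathcal U}$, and $\mathbf 1=\mathbf 1_{[K]}$. Angle brackets denote linear span. Logarithms and entropies are to base $q$, and $H_b$ is the binary entropy function. All random variables take finitely many values.

## II. Problem Statement

Let $\mathcal P\supseteq[K]$ be a finite set of parties, and write $\overline{\mathcal J}=\mathcal P\setminus\mathcal J$. The members of $[K]$ are *users*, and the other parties do not broadcast. User $k$ has a uniform input $W_k\in\mathbb F_q^L$, and $W=(W_1,\dots,W_K)$. For a subspace $E\subseteq\mathbb F_q^K$, let $W[E]$ be the collection of combinations $\sum_k a_kW_k$ with $a\in E$.

A *linear task* assigns to each party $p$ a subspace $E_p$, with $e_k\in E_k$ for users. Party $p$ must learn $W[E_p]$. The task also specifies a family of *coalitions* $\mathcal A\subseteq\mathcal P$. Put $E_{\mathcal J}=\sum_{p\in\mathcal J}E_p$. We assume that every input matters to some other party, that is,
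$$E_{\mathcal P\setminus\{k\}}=\mathbb F_q^K,\qquad k\in[K].\tag{1}$$
Two tasks are of particular interest.

- **DSA.** Here $\mathcal P=[K]$ and $E_k=\langle e_k,\mathbf 1\rangle$. The coalitions are the nonempty sets of at most $T+1$ users.
- **Aggregation with $D$ dropouts.** Here $E_k=\langle e_k\rangle$. For each survivor set $\mathcal U\subseteq[K]$ with $|\mathcal U|\ge K-D$, a party $v_{\mathcal U}$ represents the server in that event, and $E_{v_{\mathcal U}}=\langle\mathbf 1_{\mathcal U}\rangle$. A coalition consists of one $v_{\mathcal U}$ and at most $T$ users.

**Schemes.** The oracle is a table $O=(O_x)_{x\in\Omega}$ of independent uniform elements of $\mathbb F_q^\lambda$, on any finite domain $\Omega$. Party $p$ has local randomness $\Theta_p$ of any length. The variables $O,W_1,\dots,W_K,\Theta_1,\dots,\Theta_K$ and the tuple $(\Theta_p)_{p\notin[K]}$ are mutually independent. Put $B_k=(W_k,\Theta_k)$ for a user and $B_p=\Theta_p$ otherwise.

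A trusted setup gives party $p$ a private string $Z_p$. The tuple $Z=(Z_p)_p$ has $s$ symbols in total, and it may depend arbitrarily on the inputs, the local randomness and $O$.

The parties then follow a fixed finite schedule. In each step, either a party queries one oracle point or a user broadcasts one symbol. The point or symbol is any function of that party's current view. The view of $p$ consists of $B_p$, $Z_p$, the broadcast so far, and its own queries and answers. Let $V_p$ be the final view and $X$ the full broadcast. User $k$ broadcasts $n_k$ symbols, and $n=\sum_kn_k$. We require:
$$\text{[Recovery]}\qquad \Pr\big[\text{every } p \text{ correctly computes } W[E_p]\text{ from }V_p\big]\ge1-\epsilon.\tag{2}$$

**Security model.** For every coalition $\mathcal A$, with $V_{\mathcal A}=(V_p)_{p\in\mathcal A}$, we require:
$$\text{[Security]}\qquad I\big(W;V_{\mathcal A}\,\big|\,W[E_{\mathcal A}]\big)\le\epsilon L.\tag{3}$$
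This is a weak requirement, since the coalition makes no queries beyond those in the protocol. Our converses need only (3). Our schemes also resist additional queries, for arbitrary inputs.

**Performance metrics.** Let $\mathcal Q_p$ be the set of points queried by $p$, and let $\mathcal Q_{\mathcal J}=\bigcup_{p\in\mathcal J}\mathcal Q_p$. The *group of a point* is the random set $\mathcal G(x)=\{p:x\in\mathcal Q_p\}$. For nonempty $\mathcal G\subseteq\mathcal P$, define
$$\rho_{\mathcal G}=\frac{\lambda}{L}\,\mathbb E\,\big|\{x:\mathcal G(x)=\mathcal G\}\big|.$$
Fix the task, the field, and any answer length $\lambda=\lambda(L)=o(L)$. A vector $(R_{\mathcal G})$ is *achievable* if some sequence of schemes has
$$L\to\infty,\qquad \epsilon\to0,\qquad s/L\to0,\qquad n/L\to K,\qquad \limsup\rho_{\mathcal G}\le R_{\mathcal G}\ \text{ for all }\mathcal G.$$
The condition $n/L\to K$ is *communication rate one*; by (11) below, no lower rate is possible. Let $\mathcal R^*$ be the set of achievable vectors. The *oracle rate* of party $p$ is $\sum_{\mathcal G\ni p}R_{\mathcal G}$. We write $R_O^*$ for the minimum, over $\mathcal R^*$, of the users' average oracle rate.

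**Remark 1 (Scope of the setup).** The setup can supply in advance every short message of an execution. The model therefore covers $o(L)$ symbols of interactive private communication. It also covers idealized key agreement, or any other ideal functionality with $o(L)$ output symbols.

**Remark 2 (Dropouts).** Consider a protocol in which the server sees all uploads, including late ones, and then receives $o(L)$ recovery symbols that depend on $\mathcal U$. It gives a scheme for the dropout task: let $Z_{v_{\mathcal U}}$ contain all short messages that the server would receive in the event $\mathcal U$. Conversely, our schemes can be run in this form by the method of [2]. Each seed is secret-shared with reconstruction threshold $T+1$, and the survivors open exactly the seeds assigned to $v_{\mathcal U}$.

## III. Main Results

Let $\mathcal A$ be a coalition and $E\supseteq E_{\mathcal A}$ a subspace. We say that a group $\mathcal G$ *protects $E$ from $\mathcal A$* if
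$$\mathcal G\cap\mathcal A=\emptyset\quad\text{and}\quad E\not\subseteq E_{\overline{\mathcal G}}.$$

**Theorem 1.** *For every linear task satisfying (1), at communication rate one and with sublinear setup, $\mathcal R^*$ is the set of nonnegative vectors such that*
$$\sum_{\mathcal G\text{ protects }E\text{ from }\mathcal A}R_{\mathcal G}\ \ge\ \dim E-\dim E_{\mathcal A}\tag{4}$$
*for all coalitions $\mathcal A$ and all subspaces $E\supseteq E_{\mathcal A}$. The same set is the closure of the key rate vectors of perfectly secure rate-one schemes that use independent groupwise keys and no oracle.*

**Theorem 2.** *Consider DSA with $0\le T\le K-3$, and put $m=K-T-1$.*

*(a) At communication rate one and with sublinear setup, $R_O^*=2(K-1)/m$.*

*(b) Consider a scheme with any amount of broadcast. Suppose its fixed schedule contains $N$ oracle calls and, in addition, $C$ symbols sent privately from one user to another. If it satisfies (2) and (3), then*
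$$\Big(\lambda+\frac{2(K-1)}{m-1}\log(eK)\Big)N+2C\ \ge\ \frac{2K(K-1)}{m}\big((1-3\epsilon)L-5s-3\big).\tag{5}$$
*For fixed $K$, with $\lambda\to\infty$, $\lambda,s=o(L)$ and $\epsilon\to0$, this is asymptotically tight for every split of the cost between $\lambda N$ and $2C$.*

**Theorem 3.** *Consider aggregation with $D\ge1$ dropouts and $0\le T\le K-D-2$, at communication rate one and with sublinear setup and recovery messages. Put $D'=\min\{D,\lfloor T/2\rfloor\}$. Over every finite field,*
$$1+\frac{2(K-1)}{K-T-D'}\ \le\ R_O^*\ \le\ 1+\frac{2(K-1)}{K-T-D}.\tag{6}$$
*In particular, the upper bound is exact when $2D\le T$. Moreover, at every point of $\mathcal R^*$, the server $v_{[K]}$ has oracle rate at least $T+1$.*

These results have the following consequences.

*1) Computational meaning of the groupwise key rate.* In DSA, take $|\mathcal A|=T+1$ and $E=\mathbb F_q^K$. Then (4) becomes
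$$\sum_{\mathcal G\subseteq\overline{\mathcal A},\ |\mathcal G|\ge2}R_{\mathcal G}\ge K-T-2.\tag{7}$$
For equal rates on the groups of size $G$, this is the bound of [1]. It now also holds when the groups arise from adaptive queries.

*2) Cost of strong collusion resilience.* Let $T=K-3$. At rate one, the users must expand $K(K-1)$ input lengths in total, which is exactly the cost of plain pairwise masking. A dealer with long keys needs only $K-1$ input lengths of randomness [9]. A dealer with short keys cannot recover any of this saving through the oracle.

*3) Cost of dropouts.* The term $1$ in (6) is the self-mask of [2], and its cost cannot be avoided. When $2D\le T$, the rate $K$ of that protocol is optimal precisely if $K-T-D=2$. For $K=1000$, $T=300$ and $D=100$, the optimal asymptotic rate is $4.33$.

*4) Impact of the group size.* Pairs minimize the average oracle rate of DSA. With dropouts, a group of three users can beat the upper bound in (6), as Example 1 shows. So that bound is not exact for all parameters.

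## IV. Achievable Scheme

The scheme combines seed replication [14], [15] with generic precoding of groupwise keys [1], [7]. We begin with an example.

### A. Motivating Example

**Example 1** ($K=3$, $T=0$, $D=1$, $q=2$). Expand four seeds into masks $S_1,\dots,S_4\in\mathbb F_2^L$, and send
$$X_1=W_1+S_1+S_2+S_3+S_4,\qquad X_2=W_2+S_1+S_3,\qquad X_3=W_3+S_2+S_3 .$$
The server receives the seeds of two masks, as follows.

| Survivors | Opened masks | Coefficient vectors of the hidden masks |
|---|---|---|
| $\{1,2\}$ | $S_2,S_4$ | $(1,1,0),\ (1,1,1)$ |
| $\{1,3\}$ | $S_1,S_4$ | $(1,0,1),\ (1,1,1)$ |
| $\{2,3\}$ | $S_1,S_2$ | $(1,1,1),\ (1,0,0)$ |
| $\{1,2,3\}$ | $S_3,S_4$ | $(1,1,0),\ (1,0,1)$ |

In each row the hidden vectors span $\mathbf 1_{\mathcal U}^\perp$. Hence the server learns the survivors' sum and nothing else. The users perform eight expansions, whereas pairwise masks with self-masks take nine. $\lozenge$

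### B. Achievable Scheme for an Arbitrary Task

We use Rado's theorem in its defect form [20], [21]. For subspaces $F_1,\dots,F_t$ of a finite vector space, it states that
$$\max_{h_i\in F_i}\ \operatorname{rank}\{h_1,\dots,h_t\}=\min_{\mathcal I\subseteq[t]}\Big(\dim\sum_{i\in\mathcal I}F_i+t-|\mathcal I|\Big).\tag{8}$$
It suffices to treat rational vectors satisfying (4), since every solution is a limit of such vectors from above. Choose $L_0$ so that all $L_0R_{\mathcal G}$ are integers. We seek precoding vectors
$$h_{\mathcal G,i}\in E_{\overline{\mathcal G}}^{\perp}\otimes\mathbb F_q^{L_0},\qquad i\in[L_0R_{\mathcal G}].$$

Fix a coalition $\mathcal A$. The vectors with $\mathcal G\cap\mathcal A=\emptyset$ lie in $E_{\mathcal A}^\perp\otimes\mathbb F_q^{L_0}$, and we claim that they can be chosen to span it. Take any set $\mathcal I$ of their indices. Let $E$ be the intersection of the spaces $E_{\overline{\mathcal G}}$ over the groups occurring in $\mathcal I$, with $E=\mathbb F_q^K$ if $\mathcal I$ is empty. Then $E\supseteq E_{\mathcal A}$, and the dimension term in (8) equals $L_0(K-\dim E)$. No group that protects $E$ from $\mathcal A$ occurs in $\mathcal I$. By (4), at least $L_0(\dim E-\dim E_{\mathcal A})$ indices therefore lie outside $\mathcal I$. The total is at least $L_0(K-\dim E_{\mathcal A})$, which proves the claim.

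Thus, for each coalition, some minor of order $L_0(K-\dim E_{\mathcal A})$ is a nonzero polynomial in the free coordinates of the precoding vectors. The product of these polynomials is nonzero at some point over a large enough extension $\mathbb F_{q^d}$. Over that field, one choice of vectors works for all coalitions.

Identify $\mathbb F_q^{dL_0}$ with $\mathbb F_{q^d}^{L_0}$. Give group $\mathcal G$ independent uniform keys $S_{\mathcal G,i}\in\mathbb F_{q^d}$, and set
$$(X_1,\dots,X_K)=(W_1,\dots,W_K)+\sum_{\mathcal G,i}h_{\mathcal G,i}S_{\mathcal G,i}.$$

*Recovery.* If $a\in E_p$ and $p\notin\mathcal G$, then $a$ annihilates $h_{\mathcal G,i}$. So the mask on $\sum_ka_kX_k$ involves only keys held by $p$, who can remove it. Taking $a=e_k$ shows that user $k$ can form $X_k$.

*Security.* Given the inputs and the keys of $\mathcal A$, the broadcast is uniform on a coset of $E_{\mathcal A}^\perp\otimes\mathbb F_{q^d}^{L_0}$. The coset depends on $W$ only through $W[E_{\mathcal A}]$. We thus have a perfectly secure groupwise scheme, and repetition gives arbitrarily large $L$.

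*Passing to the oracle.* Give group $\mathcal G$ a uniform seed $\sigma_{\mathcal G}$ of $\kappa=\lceil\sqrt L\rceil$ symbols. Its members read their key from the points $(\mathcal G,\sigma_{\mathcal G},1),(\mathcal G,\sigma_{\mathcal G},2),\dots$. Then $s=o(L)$, $\epsilon=0$ and $\rho_{\mathcal G}\le R_{\mathcal G}+\lambda/L$.

Suppose a coalition makes $\Gamma$ additional queries. Compare the execution with one in which the hidden keys are independent of $O$. The two can be coupled to agree until a query names a hidden group together with its seed. This has probability at most $\Gamma q^{-\kappa}$. Hence any two inputs with the same $W[E_{\mathcal A}]$ give views within statistical distance $2\Gamma q^{-\kappa}$.

The same seed expansion turns any rate-one groupwise scheme into an oracle scheme. The last sentence of Theorem 1 therefore follows once (4) is proved necessary.

### C. Achievability for Theorems 2 and 3

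For $h\in\mathbb F_q^K$, let $\mathcal G_h=\{p:h\not\perp E_p\}$. This group protects $E$ from $\mathcal A$ whenever $h\perp E_{\mathcal A}$ and $h\not\perp E$.

Put $m=K-T-1$ for DSA and $m=K-T-D$ for dropouts. Give rate $2/m$ to each group $\mathcal G_{e_i-e_j}$ with $i<j$. With dropouts, also give rate $1$ to each $\mathcal G_{e_k}$.

To check (4), let $\mathcal T$ be the users in $\mathcal A$ and $\mathcal U$ the survivor set, with $\mathcal U=[K]$ in DSA. The set $\mathcal H=\mathcal U\setminus\mathcal T$ has at least $m$ members. Call $i,j\in\mathcal H$ equivalent if $a_i=a_j$ for all $a\in E$, and let $b$ be the number of classes. Let $z$ count the users $k\notin\mathcal U\cup\mathcal T$ with $e_k\not\perp E$. Then
$$\dim E\le|\mathcal T|+b+z,\qquad \dim E_{\mathcal A}=|\mathcal T|+1 .$$
Each member of $\mathcal H$ is inequivalent to at least $b-1$ others, so there are at least $m(b-1)/2$ inequivalent pairs. Their groups protect $E$, as do the $z$ groups $\mathcal G_{e_k}$. The total rate of these groups is at least $b-1+z$, which verifies (4).

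The users' oracle rate is $2(K-1)/m$ for DSA and $1+2(K-1)/m$ with dropouts. In DSA, any part of a pairwise key can instead be drawn by one user and sent privately to the other. Each symbol sent replaces two expanded symbols. This gives the tightness claim in Theorem 2(b).

## V. Converse

We first show on Example 1 how (4) yields lower bounds. We then prove that (4) is necessary, and derive Theorems 2 and 3.

### A. Converse Proof of Example 1

For a group $\mathcal G$, take a basis $c_1,c_2,\dots$ of $E_{\overline{\mathcal G}}^\perp$. Take scalars $\theta_1,\theta_2,\dots$ in an extension field that are linearly independent over $\mathbb F_q$, and put $h_{\mathcal G}=\sum_i\theta_ic_i$. A vector $a\in\mathbb F_q^K$ is orthogonal to $h_{\mathcal G}$ exactly when $a\in E_{\overline{\mathcal G}}$. For every task, this gives two properties.

- **(P1)** If $h_{\mathcal G}\not\perp E_p$, then $p\in\mathcal G$. In particular, $\mathcal G$ contains every user in the support of $h_{\mathcal G}$.
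- **(P2)** If $\mathcal G$ protects $E$ from $\mathcal A$, then $h_{\mathcal G}\perp E_{\mathcal A}$ and $h_{\mathcal G}\not\perp E$.

In Example 1, add the four inequalities (4) with $E=\mathbb F_2^3$. The right side is $8$. A nonzero vector with $g$ nonzero entries is orthogonal to at most $g$ of the four vectors $\mathbf 1_{\mathcal U}$, as one checks for $g=1,2,3$. By (P1) and (P2), each group is counted at most once per user it contains. So eight expansions are optimal.

### B. General Converse Proof

The first lemma bounds what several observers know in common about the oracle. The joint entropies of their views do not determine this quantity. For example, three pairwise keys have the same joint entropies as a common key together with a zero-sum triple, but only the latter gives all three users a common value.

We use the following fact throughout. If a variable $U$ determines a set $\mathcal Q\subseteq\Omega$ and the answers on it, then $H(O|U)\le\lambda(|\Omega|-\mathbb E|\mathcal Q|)$, and so
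$$I(O;U)\ge\lambda\,\mathbb E|\mathcal Q|.\tag{9}$$

**Lemma 1 (Common queries).** *Let $\mathcal Q_*,\mathcal Q_1,\dots,\mathcal Q_M$ be random subsets of $\Omega$ with $\mathcal Q_*\subseteq\mathcal Q_i$ for all $i$. Suppose that for fixed signs $c_i\in\{\pm1\}$,*
$$1\{x\notin\mathcal Q_*\}=\sum_{i=1}^Mc_i\,1\{x\notin\mathcal Q_i\}\qquad\text{for all }x.$$
*Let $U,U_1,\dots,U_M$ be random variables such that $U_i$ determines $U$, the set $\mathcal Q_i$ and the answers on $\mathcal Q_i$. If $I(O;U_i)\le\lambda\mathbb E|\mathcal Q_i|+\Delta$ for all $i$, then*
$$I(O;U)\le\lambda\,\mathbb E|\mathcal Q_*|+3M^2\Delta .$$

*Proof.* For a nonnegative measure $\mu$ on $\mathbb F_q^\lambda$ with total mass $|\mu|$, put
$$\mathsf d(\mu)=\sum_y\mu(y)\log\frac{q^\lambda\mu(y)}{|\mu|},\qquad \mathsf d(0)=0.$$
We have $0\le\mathsf d(\mu)\le\lambda|\mu|$. By the log-sum inequality, $\mathsf d$ is subadditive.

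Order $\Omega$ in any fixed way. For a point $x$ and a value $w$ of $(O_{<x},U)$, define
$$\mu^{x,w}(y)=\Pr[O_x=y,\ (O_{<x},U)=w].$$
Define $\nu^{x,w}$ and $\nu_i^{x,w}$ in the same way, adding the event $x\notin\mathcal Q_*$ or $x\notin\mathcal Q_i$, respectively. The chain rule and subadditivity give
$$I(O;U)=\sum_{x,w}\mathsf d(\mu^{x,w})\le\lambda\mathbb E|\mathcal Q_*|+\sum_{x,w}\mathsf d(\nu^{x,w}).$$

Expand $I(O;U_i)$ likewise over the values of $(O_{<x},U_i)$. Each such value determines $w$ and whether $x\in\mathcal Q_i$. The values with $x\in\mathcal Q_i$ also determine $O_x$, so they contribute exactly $\lambda\mathbb E|\mathcal Q_i|$ in total. Merging the remaining values by subadditivity gives
$$\sum_{x,w}\mathsf d(\nu_i^{x,w})\le\Delta .$$

Now fix $x,w$ and drop them from the notation. By hypothesis, $\nu=\sum_ic_i\nu_i$ and $|\nu_i|\le|\nu|$. It remains to show that
$$\mathsf d(\nu)\le3M\sum_i\mathsf d(\nu_i).\tag{10}$$
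Assume $\nu\ne0$. Put $u(y)=q^\lambda\nu(y)/|\nu|-1$, and define $u_i$ from $\nu_i$ in the same way, with $u_i=0$ if $\nu_i=0$. With $a_i=|\nu_i|/|\nu|\le1$, we have $u=\sum_ic_ia_iu_i$. For $t\ge-1$, let
$$\phi(t)=(1+t)\ln(1+t)-t=t^2\int_0^1\frac{1-\theta}{1+\theta t}\,d\theta .$$
Then $\mathsf d(\nu)\ln q$ is $|\nu|$ times the average of $\phi(u(y))$ over uniform $y$, and similarly for $\nu_i$.

The function $\phi$ is convex, vanishes at $0$, and increases on $[0,\infty)$. The integral shows that $\phi(Mt)\le M^2\phi(t)$ for $t\ge0$. For $0\le t\le1$ it also gives
$$(2\ln2-1)t^2\le\phi(t)\le\phi(-t)\le t^2 .$$
Hence $\phi(|t|)\le\phi(t)\le3\phi(|t|)$ for all $t\ge-1$. Pointwise in $y$,
$$\phi(u)\le3\phi\Big(\sum_ia_i|u_i|\Big)\le3M^2\phi\Big(\sum_i\frac{a_i}M|u_i|\Big)\le3M\sum_ia_i\phi(u_i).$$
The last step uses convexity and $\sum_ia_i/M\le1$. Averaging over $y$ and multiplying by $|\nu|$ proves (10). ∎

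The second lemma shows that a rate-one broadcast tells a set of parties almost nothing about points they have not queried. It uses standard properties of public discussion [22], [23]. Define
$$Y_{\mathcal J}=(V_{\mathcal J},X,Z),\qquad f=1+\epsilon KL,\qquad \eta=n-KL+s+K(s+f).$$
By (2) and Fano's inequality, $H(W[E]\mid V_{\mathcal J})\le f$ whenever $E\subseteq E_{\mathcal J}$.

**Lemma 2.** *Every scheme satisfying (2) obeys*

*(a) $I(O;Y_{\mathcal J})\le\lambda\mathbb E|\mathcal Q_{\mathcal J}|+\eta$ for all $\mathcal J\subseteq\mathcal P$;*

*(b) $H(W|X,Z,O)\le K(s+f)$.*

*Proof.* Write $B_{-k}=(B_p)_{p\ne k}$. The tuple $(B_{-k},X,Z,O)$ determines the view of every party other than $k$. By (1), $H(W_k|B_{-k},X,Z,O)\le f$. Also $H(W_k|B_{-k},Z,O)\ge L-s$. Given $(B_{-k},Z,O)$ and the earlier broadcast, only the symbols of user $k$ are uncertain. Hence
$$L-s-f\ \le\ \ell_k:=H(X|B_{-k},Z,O)\ \le\ n_k.\tag{11}$$

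For (a), write
$$I(O;Y_{\mathcal J})=I(O;B_{\mathcal J},Z)+H(Y_{\mathcal J}|B_{\mathcal J},Z)-H(Y_{\mathcal J}|B_{\mathcal J},Z,O).$$
The first term is at most $s$.

Expand the second term along the schedule. A query by a member of $\mathcal J$ contributes at most $\lambda$ times the probability that the point is new to $\mathcal J$. A broadcast symbol contributes nothing if its sender is in $\mathcal J$, and at most $1$ otherwise. So this term is at most $\lambda\mathbb E|\mathcal Q_{\mathcal J}|+\sum_{k\in[K]\setminus\mathcal J}n_k$.

The third term is at least $H(X|B_{\mathcal J},Z,O)$. Expand this symbol by symbol, and condition each symbol of a user $k\notin\mathcal J$ additionally on $B_{-k}$. This gives the lower bound $\sum_{k\in[K]\setminus\mathcal J}\ell_k$. Combining the three bounds with (11) yields
$$I(O;Y_{\mathcal J})-\lambda\mathbb E|\mathcal Q_{\mathcal J}|\le s+\sum_{k\in[K]}(n_k-\ell_k)\le\eta .$$

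For (b), condition on $(Z,O)$ and the earlier broadcast. Each broadcast symbol is then a function of $B_k$ alone or of $B_{-k}$ alone. Conditioning on it cannot increase the mutual information between them. Thus
$$I(B_k;B_{-k}|X,Z,O)\le I(B_k;B_{-k}|Z,O)\le s.$$
It follows that $H(W_k|X,Z,O)\le s+f$. Sum over $k$. ∎

*Proof that (4) is necessary.* Fix $\mathcal A$ and $E\supseteq E_{\mathcal A}$. The family
$$\mathfrak J=\{\mathcal J\supseteq\mathcal A:\ E\subseteq E_{\mathcal J}\}$$
contains $\mathcal P$ and is closed under taking supersets. Let $\mathcal Q_*=\{x:\overline{\mathcal G(x)}\notin\mathfrak J\}$.

Since $x\notin\mathcal Q_{\mathcal J}$ means $\mathcal J\subseteq\overline{\mathcal G(x)}$, we have $\mathcal Q_*\subseteq\mathcal Q_{\mathcal J}$ for all $\mathcal J\in\mathfrak J$. By inclusion–exclusion,
$$1\{x\notin\mathcal Q_*\}=\sum_{\mathcal J'\in\mathfrak J}\ \sum_{\mathcal J\supseteq\mathcal J'}(-1)^{|\mathcal J\setminus\mathcal J'|}\,1\{x\notin\mathcal Q_{\mathcal J}\}.$$
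There are $M\le3^{|\mathcal P|}$ terms, each with $\mathcal J\in\mathfrak J$.

Apply Lemma 1 to $U=(W[E],Y_{\mathcal A})$ and $U_{\mathcal J}=(W[E],Y_{\mathcal J})$. By Lemma 2(a) and Fano's inequality, we may take $\Delta=\eta+f$. A point lies in $\mathcal Q_*$ exactly when its group either meets $\mathcal A$ or protects $E$ from $\mathcal A$. Therefore
$$I(O;U)\le\lambda\mathbb E|\mathcal Q_{\mathcal A}|+L\sum_{\mathcal G\text{ protects }E\text{ from }\mathcal A}\rho_{\mathcal G}+3M^2(\eta+f).$$
In the other direction, (9), (3) and Lemma 2(b) give
$$\begin{aligned}I(O;U)&=I(O;Y_{\mathcal A})+H(W[E]\mid Y_{\mathcal A})-H(W[E]\mid Y_{\mathcal A},O)\\&\ge\lambda\mathbb E|\mathcal Q_{\mathcal A}|+(\dim E-\dim E_{\mathcal A})L-\epsilon L-s-K(s+f).\end{aligned}$$
The terms $\lambda\mathbb E|\mathcal Q_{\mathcal A}|$ cancel. Along any sequence in the definition of $\mathcal R^*$, the quantities $s$, $f$ and $\eta$ are $o(L)$. Dividing by $L$ proves (4), and with it Theorem 1. ∎

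The error terms do not depend on $\lambda$, on the domain, or on the number of queries.

### C. Converse Proof of Theorem 2

*1) Rate one.* Average (7) over all coalitions of size $T+1$. A group with at least two members avoids the coalition with probability at most $(m)_2/(K)_2$. Hence $\sum_{|\mathcal G|\ge2}R_{\mathcal G}\ge K(K-1)/m$. At least two users pay for each such group, which proves (a).

*2) Arbitrary communication.* Lemma 2 is no longer useful here. We track the conditional dual total correlation of the views [24], which is known not to increase under public discussion [25]. The new step is to bound the effect of an adaptive query.

Fix a coalition $\mathcal A$ of size $T+1$. At any time, let $Y_{\mathcal J}$ consist of $Z$ and the current views of $\mathcal J$, now including private messages. Write $Y=Y_{[K]}$ and $Y_{-j}=Y_{[K]\setminus\{j\}}$, and define
$$\Phi=H(Y|Y_{\mathcal A})-\sum_{j\notin\mathcal A}H(Y|Y_{-j})=\sum_{j\notin\mathcal A}H(Y_{-j})-(m-1)H(Y)-H(Y_{\mathcal A}).$$

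*Initial value.* At the start, $H(Y|Y_{\mathcal A})\le\sum_{j\notin\mathcal A}H(B_j)$ and $H(Y|Y_{-j})\ge H(B_j)-s$. So $\Phi\le ms$.

*Final value.* The chain rule gives
$$H(Y|Y_{\mathcal A})\ge H(W|Y_{\mathcal A})+\sum_{j\notin\mathcal A}H(Y|W,Y_{-j}).$$
Fano's inequality gives $H(W|Y_{-j})\le1+\epsilon L$, and security gives $H(W|Y_{\mathcal A})\ge(m-1-\epsilon)L-s$. At the end, therefore,
$$\Phi\ge(m-1)L-s-(m+1)(1+\epsilon L).\tag{12}$$

*Messages.* A symbol sent by a member of $\mathcal A$ leaves $\Phi$ unchanged. A symbol $\xi$ sent by $i\notin\mathcal A$ and seen by $\mathcal A$ changes it by $H(\xi|Y_{-i})-H(\xi|Y_{\mathcal A})\le0$. A private symbol between two users outside $\mathcal A$ raises it by at most $1$.

*Queries.* Suppose user $i$ queries $x$ and receives $y$. Define a variable $J$ as follows. Set $J=0$ if nobody has queried $x$ before. Set $J=j$ if $j\ne i$ is the only user that has. Otherwise set $J=*$. Put
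$$p_j=\Pr[J=j],\qquad \delta=\lambda p_0-H(y|Y)\ge0 .$$
The sum of $\delta$ over all calls is at most $s$. Indeed, for the final $Y$, (9) and the chain rule give
$$\lambda\mathbb E|\mathcal Q_{[K]}|\le I(O;Y)\le s+\sum_{\text{calls}}(\lambda p_0-\delta)=s+\lambda\mathbb E|\mathcal Q_{[K]}|-\sum_{\text{calls}}\delta .$$

First let $i\notin\mathcal A$. For $j\ne i$ we have $H(y|Y_{-j})\le\lambda(p_0+p_j)$. So $\Phi$ increases by
$$\sum_{j\notin\mathcal A\cup\{i\}}\big(H(y|Y_{-j})-H(y|Y)\big)\le\lambda\sum_{j\notin\mathcal A\cup\{i\}}p_j+m\delta.\tag{13}$$

Now let $i\in\mathcal A$. For $j\notin\mathcal A$, put $t_j=p_jH(y|Y_{-j},J=j)$. Conditioning on whether $J=j$ gives
$$H(y|Y_{-j})\le H_b(p_j)+\lambda p_0+t_j .$$
Since $Y_{\mathcal A}$ is determined by $Y$ and by each such $Y_{-j}$, we also have
$$H(y|Y_{\mathcal A})\ge H(y|Y_{\mathcal A},J)\ge H(y|Y)+\sum_{j\notin\mathcal A}t_j .$$
So $\Phi$ increases by
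$$\sum_{j\notin\mathcal A}H(y|Y_{-j})-(m-1)H(y|Y)-H(y|Y_{\mathcal A})\le\sum_{j\notin\mathcal A}H_b(p_j)+m\delta.\tag{14}$$

*Averaging.* The execution does not depend on $\mathcal A$, so choose $\mathcal A$ uniformly. For distinct users $i,j$,
$$\Pr[i,j\notin\mathcal A]=\frac{(m)_2}{(K)_2},\qquad\Pr[i\in\mathcal A,\ j\notin\mathcal A]\le\frac mK .$$
At most $N/2$ calls have $J\in[K]$, because each point has at most one such call and it follows an earlier call to that point. Also $\sum_{j\in[K]}H_b(p_j)\le\log(eK)$, by $H_b(p)\le p\log(e/p)$ and concavity. Adding all increments, including (13) and (14), and comparing with (12) gives
$$(m-1)L-(2m+1)s-(m+1)(1+\epsilon L)\le\frac{(m)_2}{(K)_2}\Big(C+\frac{\lambda N}2\Big)+\frac mKN\log(eK).$$
Multiply by $2(K)_2/(m)_2$. Since $m\ge2$, we have $2m+1\le5(m-1)$ and $m+1\le3(m-1)$. This proves (5). ∎

### D. Converse Proof of Theorem 3

We combine two families of the inequalities (4), using the vectors $h_{\mathcal G}$ of Section V-A. For a vector $h$, let $g$ be the size of its support. Put $m'=K-T-D'\ge2$.

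*1) Protecting the survivors.* Partition $[K]$ uniformly into sets $\mathcal H,\mathcal D,\mathcal T$ of sizes $m',D',T$. Take
$$\mathcal A=\{v_{\mathcal H\cup\mathcal T}\}\cup\mathcal T,\qquad E=\langle e_k:k\in\mathcal H\cup\mathcal T\rangle .$$
The right side of (4) is $m'-1$. By (P2), the vector of a protecting group vanishes on $\mathcal T$, and its restriction to $\mathcal H$ is nonzero with sum zero. Let $\alpha(h)$ be $2(K)_2/(m')_2$ times the probability that $h$ has these properties. Averaging gives
$$\sum_{\mathcal G}\alpha(h_{\mathcal G})R_{\mathcal G}\ge\frac{2K(K-1)}{m'}.\tag{15}$$

*2) Protecting one late user.* For $k\in[K]$, choose a uniform $T$-subset $\mathcal T$ of $[K]\setminus\{k\}$. Take
$$\mathcal A=\{v_{[K]\setminus\{k\}}\}\cup\mathcal T,\qquad E=E_{\mathcal A}+\langle e_k\rangle .$$
The right side of (4) is $1$. The vector $h$ of a protecting group vanishes on $\mathcal T$ and satisfies $\mathbf 1\cdot h=h_k\ne0$. Define $\beta(h)=0$ if $\mathbf 1\cdot h=0$, and otherwise
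$$\beta(h)=g\,\frac{\binom{K-g}T}{\binom{K-1}T}=g\,\frac{(K-1-T)_{g-1}}{(K-1)_{g-1}} .$$
Averaging over $\mathcal T$ and summing over $k$ gives
$$\sum_{\mathcal G}\beta(h_{\mathcal G})R_{\mathcal G}\ge K.\tag{16}$$

**Lemma 3.** *Every vector $h$ satisfies $\alpha(h)+\beta(h)\le g$.*

*Proof.* If $g\le1$, then $\alpha(h)=0$ and the claim is immediate. So let $r=g-2\ge0$. The event defining $\alpha$ puts some number $j$ of support elements in $\mathcal D$, and the other $g-j\ge2$ in $\mathcal H$. Thus
$$\alpha(h)\le\sum_{j=0}^r2\binom gj\frac{(D')_j\,(m'-2)_{r-j}}{(K-2)_r},$$
and the term $j=0$ may be omitted if $\mathbf 1\cdot h\ne0$.

With $i=g-j\ge2$, we have $g-1\le(i-1)(j+1)\le(i-1)2^j$. Hence
$$2\binom gj=\frac{2g(g-1)}{i(i-1)}\binom rj\le g\,2^j\binom rj .$$
Moreover $2^j(D')_j\le(T)_j$, because $2D'\le T$. The $j$th term is therefore at most $g\pi_j$, where
$$\pi_j=\binom rj\frac{(T)_j\,(m'-2)_{r-j}}{(K-2)_r}.$$

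Draw $r$ balls without replacement from an urn with $T$ red, $m'-2$ green and $D'$ white balls. Then $\pi_j$ is the probability of drawing $j$ red and $r-j$ green balls.

If $\mathbf 1\cdot h=0$, then $\beta(h)=0$ and $\alpha(h)\le g\sum_j\pi_j\le g$. Otherwise $\alpha(h)\le g\Pr[\text{some ball is red}]$, while
$$\beta(h)\le g\,\frac{(K-2-T)_r}{(K-2)_r}=g\Pr[\text{no ball is red}].$$
The two bounds add up to $g$. ∎

*3) The users' rate.* By (P1), Lemma 3, (15) and (16),
$$\sum_{\mathcal G}|\mathcal G\cap[K]|\,R_{\mathcal G}\ \ge\ K+\frac{2K(K-1)}{m'} .$$
Dividing by $K$ gives the lower bound in (6).

*4) The server's rate.* The number $g\binom{K-g}T$ counts the $(T+1)$-sets that meet a given $g$-set in exactly one element. It is at most $\binom K{T+1}$, so $\beta(h)\le K/(T+1)$. If $\beta(h_{\mathcal G})>0$, then $v_{[K]}\in\mathcal G$ by (P1). Now (16) gives $\sum_{\mathcal G\ni v_{[K]}}R_{\mathcal G}\ge T+1$. ∎

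## VI. Conclusion

For semi-honest linear aggregation at communication rate one, a random oracle with a sublinear setup achieves exactly the rates of independent groupwise keys. This identifies the groupwise capacity region as the cost of seed expansion. It yields the optimal cost for DSA, and for aggregation with dropouts when $2\le2D\le T\le K-D-2$.

Several questions remain. Theorems 1 and 3 are asymptotic for a fixed task, and their error terms grow exponentially with $|\mathcal P|$. Beyond rate one we treated only DSA, and our bound there is tight only for long oracle answers. When $2D>T$, Theorem 1 gives the optimum with dropouts as a finite linear program, for which we have no closed form.
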